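\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\side}{\mathrm{side}}
\title{Thompson Sampling in Online RLHF with Independent Action Values:\\ Polynomial Regret on an Exponentially Large Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Model-free Thompson sampling for reinforcement learning from human feedback (RLHF) places its prior on the optimal action-value function and derives the rewards from it. We ask whether this choice changes the difficulty of learning. We study the token tree with $A$ actions and horizon $H$, without parameter sharing, where bounds based on Bellman eluder dimension or coverability are exponential in $H$. When the action values have independent reversed-exponential priors and returns are normalized, exact Thompson sampling with a reference comparator plays the optimal trajectory within $\mathrm{poly}(A,H,1/\delta)$ rounds with probability $1-\delta$. Its Bayesian regret is $O(AH\log A\cdot T^{1-\gamma})$ for an absolute constant $\gamma>0$. When the same prior is placed on the rewards, every algorithm has linear regret for $\exp(\Omega(H^{1/3}))$ rounds. The main step shows that, however the compared trajectories were chosen, the node where the optimal trajectory leaves the explored tree typically has inverse-polynomial posterior mass. It rests on a third-derivative inequality preserved by the posterior recursion.
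\end{abstract}

\section{Introduction}
A language model generates a response by walking down a tree of $A^H$ token sequences, and RLHF tries to find a good leaf from comparisons between complete responses. Existing theory makes this tractable by assuming a function class of small dimension or a policy class with good coverage. Without such assumptions, the worst case is a search for one good leaf among $A^H$.

Feng and Fu~\cite{FF} proposed a Thompson sampling (TS) algorithm for online RLHF whose prior is on the optimal action-value function. The reward in their likelihood is obtained from it through the Bellman equation, and their simulation uses a table with a normal distribution for each entry. Their regret bound depends on the Bellman eluder dimension and the log-bracketing number, both exponential in $H$ for a table on the token tree. It does not distinguish one prior on the table from another. This suggests a question: \emph{is a table of independent action values any easier to learn than a table of independent rewards?} We show that it is, by a superpolynomial margin.

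First, we prove that under independent reversed-exponential action values, exact TS reaches the optimal trajectory in polynomially many rounds. Its Bayesian regret is sublinear in $T$ with a factor nearly linear in $A$ and $H$. The algorithm has no bonus or tuning parameter, and it succeeds after seeing an exponentially small part of the table.

Second, we prove a localization property of the posterior that holds for every adaptive rule of choosing the trajectories to be compared with the reference. The place where the optimal trajectory leaves the explored tree can be guessed with inverse-polynomial probability, no matter how large that tree has become.

Third, we show by a standard branching random walk argument that no algorithm has such a guarantee when the same independent variables are used as rewards.

Our setting differs from that of~\cite{FF} in three ways. The dynamics form a deterministic tree, the prior is exponential, and informative comparisons use a fixed reference in place of the previous policy. Our exponent of $T$ is also far from $1/2$. The gain is in the horizon, where the dependence drops from exponential to polynomial.

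\subsection{Related works}
{\bf RLHF theory.} Guarantees for learning from trajectory preferences are known for tabular models~\cite{Nov}, for linear models and classes of low eluder dimension~\cite{WS}, under coverability~\cite{CJRX}, and for kernel models~\cite{PVZ}. For an unrestricted table on the token tree, the complexity parameters in these results are exponential in $H$.

{\bf Thompson sampling.} Bayesian regret bounds for posterior sampling~\cite{ORV,RVR} scale with the number of states or the dimension of the class. Dann et al.~\cite{DMZZ} place a prior on action values, and their bound depends on a decoupling coefficient of the class. The last step of our analysis uses the confidence-bound argument of~\cite{RVR}. We know of no earlier bound polynomial in $H$, for any algorithm, in the model studied here.

{\bf Search in random trees.} Trees with independent, observable edge weights were studied by Karp and Pearl~\cite{KP} and Pemantle~\cite{Pem}. Our lower bound combines the steep-node argument of~\cite{ABM,Pem} with the strip estimate behind~\cite{FZ}, and we claim no novelty for its method. Trees generated from their optimal values appear as test models for game search~\cite{FB}, and Hennig et al.~\cite{HSG} use approximate message passing to infer optimal values.

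\section{Preliminary}
{\bf Notation:} $[A]=\{1,\dots,A\}$ with $A\ge2$, and $\alpha=A-1$. The letter $C$ denotes absolute constants that may change from line to line. For a function $W$ on $\Rb$, we write $\overline W(u)=\int_{-\infty}^uW(z)\,dz$.

{\bf Markov decision process (MDP).} The states, or nodes, are the words over $[A]$ of length at most $H$. An episode starts at the root $\varnothing$, and action $a$ moves from $v$ to $va$. We identify a deterministic policy and its trajectory with the leaf $x\in[A]^H$ that it reaches. The return $r(x)$ is the sum of the rewards along the path, and $x^*$ is the best leaf.

{\bf Online RLHF.} In round $t$ the learner chooses two policies $\pi_t^0,\pi_t^1$ and observes one label.

\begin{definition}[Preference model]
Given the rewards and the past, $\pi_t^0$ is preferred with probability $\Phi(r(\pi_t^0)-r(\pi_t^1))$, where $\Phi(z)=1/(1+e^{-z})$.
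\end{definition}

As in~\cite{FF}, the Bayesian regret charges both policies:
\[
\mathrm{Regret}(T)=\Eb\sum_{t=1}^T\bigl(2r(x^*)-r(\pi_t^0)-r(\pi_t^1)\bigr).
\]

\subsection{Prior on action values}
For a table $f(v,a)$, let $V_f(v)=\max_af(v,a)$, with $V_f=0$ at leaves. Then $f$ is the optimal action-value function for the reward $r(v,a)=f(v,a)-V_f(va)$.

\begin{assumption}[Independent action values]\label{as}
The rewards are induced by $f^*(v,a)=-\sigma\xi_{v,a}$, where the $\xi_{v,a}$ are independent $\mathrm{Exp}(1)$ variables and $0<\sigma\le1/(H\log_2A)$.
\end{assumption}

Adding a constant to each layer of $f^*$ changes neither labels nor regret. Define the \emph{gap} of node $va$ as $(V_{f^*}(v)-f^*(v,a))/\sigma$. By memorylessness, independently at each $v$, a uniformly random child has gap zero and the others have independent $\mathrm{Exp}(1)$ gaps. By telescoping, $r(x^*)-r(x)$ is $\sigma$ times the sum of the gaps along $x$.

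The condition on $\sigma$ is the usual normalization of returns to a range of order one. Indeed, $\Eb e^{\xi/2}=2$ and a union bound show that $R=\max_x(r(x^*)-r(x))$ satisfies
\begin{equation}\label{range}
\Pb(R>z)\le\min\{1,(2A)^He^{-z/(2\sigma)}\}\le4e^{-z/2}.
\end{equation}

\section{Posterior sampling}
Fix a reference leaf $x_0$. Let $U_v$ be the maximum of $(r(x)-r(x_0))/\sigma$ over the leaves $x$ below $v$, and put $U^*=U_\varnothing$. Then $U_{x_0}=0$, $U_v=\max_aU_{va}$, and the gap of $va$ is $U_v-U_{va}$.

Suppose that adaptively chosen leaves have been compared with $x_0$, and that leaf $x$ has won $n_x^+$ times and lost $n_x^-$ times. A node is \emph{visited} if it lies on the path to $x_0$ or to one of these leaves. Once the best children are fixed, the nonzero gaps are differences of leaf values along a spanning tree of the leaves. The change of variables therefore has Jacobian one, and the posterior density of $(U_x)_{x\ne x_0}$ is proportional to
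\begin{equation}\label{post}
\prod_{v,a}e^{-(U_v-U_{va})}\prod_{x\ne x_0}\ell_x(U_x),\qquad \ell_x(u)=\Phi(\sigma u)^{n_x^+}\Phi(-\sigma u)^{n_x^-}.
\end{equation}

Take the factors of (\ref{post}) inside the subtree of $v$, multiply by $e^{U_v}$, and integrate over $\{U_v\le u\}$. Call the result $F_v(u)$. At leaves, $F_{x_0}(u)=\mathbf 1\{u\ge0\}$, and otherwise $F_x=\overline W_x$ with $W_x(u)=e^u\ell_x(u)$. At an internal node, set $G_v=\prod_aF_{va}$ and $W_v(u)=e^{-\alpha u}G_v(u)$. Then
\begin{equation}\label{rec}
F_v(u)=\int_{(-\infty,u]}e^{-\alpha z}\,dG_v(z)=W_v(u)+\alpha\overline W_v(u).
\end{equation}
By induction, $F_v(u)=O(e^u)$ as $u\to-\infty$, and $F_v(u)\propto e^u$ if $v$ is unvisited. Write $\rho_v=F_v'/F_v$. For $u>0$ we have $\rho_{x_0}(u)=0$ and $\rho_v(u)>0$ at every other node, with $\rho_v=1$ at unvisited nodes.

Let $\side(w)$ be the set of nodes that are off the path to $w$ and whose parent is a strict ancestor of $w$.

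\begin{lemma}\label{law}
Conditionally on the data, the following hold for $u>0$.
\begin{enumerate}
\item[(1)] For $w$ at depth $h$, the density of $\{U^*\in du,\ x^*\text{ passes through }w\}$ is proportional to $e^{-(1+\alpha h)u}F_w'(u)\prod_{v\in\side(w)}F_v(u)$, with a constant independent of $u$ and $w$.
\item[(2)] Given $U^*=u$, the optimal path is a Markov chain that moves from $v$ to $va$ with probability $\rho_{va}(u)/\sum_{a'}\rho_{va'}(u)$.
\item[(3)] Given $U^*=u$ and $x^*$, the gaps of the nodes in $\side(x^*)$ are independent. The gap of $v$ is at least $\delta$ with probability $F_v(u-\delta)/F_v(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
When all nodes on a path have value $u$, (\ref{post}) factorizes over the side subtrees, each constrained only by $U_v\le u$. This gives (3), and integrating gives (1). Taking ratios in (1) gives (2).
\end{proof}

\subsection{A function class closed under the recursion}
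\begin{definition}[Regular function]
A function $W\ge0$ is \emph{regular} if it is positive exactly on $\Rb$ or exactly on $[0,\infty)$, is continuous on that set and smooth in its interior, and $c=-(\log W)''$ satisfies $c\ge0$ and $c'\le\sigma c$ there.
\end{definition}

Regularity is preserved by products and by multiplication with $e^{bu}$. Each $W_x$ is regular because $\Phi''\le\Phi'$, which is the self-concordance of the logistic loss~\cite{Bach}.

\begin{lemma}[Closure]\label{closure}
Let $W$ be regular with $\overline W$ finite. In the interior of its support, put $q=(\log W)'$, $c=-q'$, $J=\overline W/W$ and $m=1/J-q$.
\begin{enumerate}
\item[(1)] We have $m\ge0$, $J'=mJ$ and $c\le m(q+2m+\sigma)$.
\item[(2)] If $t\ge0$ and $q+t>0$, then $W+t\overline W$ is regular. If $W>0$ on $\Rb$, then $\overline W$ is regular.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{appA}. By (\ref{rec}), every $F_v$ is regular. For Gaussian $W$ and $\sigma=0$, the last assertion corresponds to the convexity of the inverse Mills ratio~\cite{Sam}. Third-derivative conditions of this type also underlie the Griffiths--Hurst--Sherman inequality~\cite{EMN}.

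\section{Model-free Thompson sampling algorithm}
\subsection{Algorithm}
\begin{algorithm}[ht]
\caption{Thompson sampling with a reference comparator}\label{alg}
\begin{algorithmic}[1]
\STATE Fix any leaf $x_0$.
\FOR{$t=1,2,\dots$}
\STATE Draw $f^t$ from the posterior and let $\pi_t^0$ be its greedy policy.
\STATE Set $\pi_t^1=x_0$ if $t$ is a perfect square, and $\pi_t^1=\pi_t^0$ otherwise.
\STATE Observe the label and update the posterior.
\ENDFOR
\end{algorithmic}
\end{algorithm}

{\bf Algorithm description.} A comparison of a trajectory with itself is a fair coin, so the posterior is exactly (\ref{post}) and changes only in square rounds. The sparse schedule serves only to keep the regret of the comparator sublinear.

{\bf Computation.} By Lemma~\ref{law}, sampling $\pi_t^0$ requires only one-dimensional integrals at visited nodes. We do not analyze their numerical evaluation.

\subsection{Theoretical guarantee}
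\begin{theorem}[Independent action values]\label{main}
There are absolute constants $C,\gamma>0$ such that, under Assumption~\ref{as}, Algorithm~\ref{alg} satisfies the following.
\begin{enumerate}
\item[(1)] For every $\delta\in(0,1)$, with probability at least $1-\delta$ it plays $x^*$ within $(A/(\sigma\delta))^C$ rounds.
\item[(2)] For every $T$, $\ \mathrm{Regret}(T)\le C(A/\sigma)\,T^{1-\gamma}$.
\end{enumerate}
\end{theorem}
The probability is over the prior, the labels and the algorithm. For $\sigma=1/(H\log_2A)$, the regret is $O(AH\log A\cdot T^{1-\gamma})$. The next result shows that the parametrization is responsible for this.

\begin{theorem}[Independent rewards]\label{lower}
Fix $A\ge2$, and suppose instead that $r(v,a)=-\sigma\xi_{v,a}$. There is $c_A>0$ such that, for all large $H$, every algorithm has
\[
\mathrm{Regret}(T)\ge c_A\,\sigma H^{1/3}T\qquad\text{for all }T\le\exp(c_AH^{1/3}).
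\]
This holds even if all rewards along both trajectories are revealed after each round.
\end{theorem}

\subsection{Key ideas in proving Theorem~\ref{main}}
If $x^*$ is unvisited, let the \emph{exit} $w^*$ be the first unvisited node on its path. Let $\mu(w)$ be the posterior probability that $x^*$ passes through $w$.

\begin{lemma}[Localization of the exit]\label{key}
There is an absolute constant $C_0$ with the following property. After any fixed number of comparisons with $x_0$, chosen by any adaptive rule, and for every $M\ge8A/\sigma$,
\[
\Pb\bigl(x^*\text{ is unvisited and }\mu(w^*)<M^{-C_0}\bigr)\le7/M .
\]
\end{lemma}

The threshold does not depend on the number $n$ of comparisons. Simply counting the possible exits gives a threshold of order $1/n$, which guarantees no progress.

To see why the lemma holds, condition on $U^*=u$. Let $y_v=\overline F_v(u)/F_v(u)$, the mean gap that $v$ would have as a side node. Up to a polynomial factor, the mass of the exit is at least $\exp(-\alpha\sum y_v)$, with the sum over its ancestors. We must show that this sum is logarithmic, although the path may have length $H$.

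There are two regimes. If $\rho_vy_v\ge1/2$, regularity makes $k_v=-\rho_v'/\rho_v$ grow towards the root at a relative rate of order $\alpha y_v$. Since $k_v$ starts at an inverse polynomial and can be capped at $\alpha H$, these nodes contribute a logarithmic total.

If $\rho_vy_v<1/2$, the data are evidence that the side nodes of the optimal path have too few small gaps. Under the prior these gaps are independent exponentials, so with high probability the total evidence is also logarithmic. The relevant gap size depends on the data and varies along the path, which calls for a union bound over all scales at once.

\subsection{Proof sketch of Theorem~\ref{main}}
The full argument is in Appendix~\ref{appC}.

{\bf Step I: Advancing along the optimal path.} A posterior sample passes through the exit with probability $\mu(w^*)$, and the exit can advance at most $H$ times. Lemma~\ref{key} then gives part (1).

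{\bf Step II: Counting distinct trajectories.} A sample is as likely to be unvisited as $x^*$ is. So TS tries few distinct leaves, and a finite-armed bandit argument applies to them.

{\bf Step III: Returning to values.} We invert the link on the range given by (\ref{range}) and sum over the schedule.

\section{Conclusion}
Moving an independent prior from rewards to action values can turn a stretched-exponential search problem into one that Thompson sampling solves in polynomially many rounds. Three extensions remain open: a $\mathrm{poly}(A,H)\sqrt T$ bound, Gaussian action values, and the previous-policy comparator of~\cite{FF,WS}. Our proof uses the exponential prior for the recursion (\ref{rec}) and the fixed reference for the product form of the likelihood.

\appendix
\section{Regular functions}\label{appA}
\subsection{Proof of Lemma~\ref{closure}}
Direct differentiation gives $J'=1-qJ=mJ$ and $J''=cJ-qmJ$. Fix an interior point $u$. For $b\ge0$ and $z\ge0$, define
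\[
\psi_b(z)=\frac{b(1-e^{-\sigma z})}{\sigma},\qquad \omega_b(z)=\exp\Bigl(-qz-\int_0^z\psi_b\Bigr).
\]
Regularity gives $c(u-z)\ge c(u)e^{-\sigma z}$ on the support, so $W(u-z)/W(u)\le\omega_c(z)$ and $J\le\int_0^\infty\omega_c$. As a map into $(0,\infty]$, $b\mapsto\int_0^\infty\omega_b$ is continuous and decreases to zero. Choose $\tilde c\ge c$ with $\int_0^\infty\omega_{\tilde c}=J$.

Let $Y$ have density $\omega_{\tilde c}/J$, and put $\psi=\psi_{\tilde c}$ and $m_2=\Eb\psi(Y)^2$. Integration by parts gives $\Eb[q+\psi(Y)]=1/J$ and $\Eb\psi'(Y)=\Eb[\psi(Y)(q+\psi(Y))]$. Since $\psi'=\tilde c-\sigma\psi$,
\[
\Eb\psi(Y)=m,\qquad \tilde c=m_2+(q+\sigma)m.
\]
In particular $m\ge0$. We also have $m^2\le m_2\le2m^2$. For the upper bound assume $\tilde c>0$. The density of $Y$ is log-concave and $\psi$ is concave and increasing, so $S(z)=\Pb(\psi(Y)>z)$ is log-concave with $S(0)=1$. Hence $S(z+z')\le S(z)S(z')$, and integrating over $z,z'\ge0$ gives $m_2/2\le m^2$. This proves (1).

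For (2), put $s=q+t$ and $D=1+tJ=J(s+m)$. The logarithmic derivative $\rho$ of $W+t\overline W$ satisfies
\begin{equation}\label{rho}
\rho=\frac sD=q+\Bigl(1-\frac1D\Bigr)m,\qquad -\rho'=\frac cD+\Bigl(1-\frac1D\Bigr)\rho m\ge0.
\end{equation}
One more differentiation gives
\[
\rho''-\sigma\rho'=\frac{\sigma c-c'}D+\frac{tJ}{D^2}P(c),\qquad
P(b)=2bm-sb+sm(q+\sigma)+\frac{2tsm^2}{s+m}.
\]
Since $P$ is affine and $0\le c\le\tilde c$, it suffices to check that $P(0)$ and $P(\tilde c)$ are nonnegative. We have $\rho=q+tm/(s+m)$, so $P(0)\ge sm\rho\ge0$. Also $\tilde c+tm\ge m_2+sm\ge m(s+m)$, and therefore
\[
P(\tilde c)=2\tilde cm+\frac{2tsm^2}{s+m}-sm_2\ge\frac{2sm}{s+m}(\tilde c+tm)-sm_2\ge s(2m^2-m_2)\ge0.
\]
This calculation needs $q+t>0$ only at $u$. As $t\to\infty$, the function $\rho$ and its first two derivatives converge to those of $1/J=(\log\overline W)'$. This proves the claim for $\overline W$, for which (\ref{rho}) holds in the form $\rho=q+m$, $-\rho'=\rho m$. \qed

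\subsection{Curvature at visited nodes}
Write $q_v,c_v,J_v$ for the quantities of Lemma~\ref{closure} with $W=W_v$.

\begin{lemma}\label{curv}
For every visited $v\ne x_0$ and $u>0$, $\ c_v(u)\ge\frac14e^{-4}\sigma^2\Phi(-\sigma u)\,(q_v(u)-\frac12)$.
\end{lemma}
\begin{proof}
Let $\epsilon_j=\frac14\sigma^2\Phi(-\sigma u)(1+4\sigma)^{-j}\le\sigma/8$. We show by induction that a visited node $j$ levels above the leaves satisfies
\[
c_v\ge\epsilon_j(q_v-\tfrac12),\qquad -\rho_v'\ge\epsilon_{j+1}(\rho_v-\tfrac12).
\]
This suffices because $\sigma H\le1$. At $x_0$ only the second inequality is needed, and it is trivial.

At a leaf with $n\ge1$ comparisons, $c_v=\sigma^2n\Phi(\sigma u)\Phi(-\sigma u)\ge2n\epsilon_0$ and $q_v-\frac12\le\frac12+\sigma n\Phi(-\sigma u)\le n$. At an internal node, $c_v=-\sum\rho_{va}'$ and $q_v-\frac12=\frac12+\sum(\rho_{va}-1)\le\sum(\rho_{va}-\frac12)$. These sums run over the visited children, of which there is at least one. So the first inequality holds in both cases.

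For the second, drop the subscript $v$ and assume $\rho>\frac12$. By (\ref{rho}), with $1/D=0$ at a leaf, it suffices to show
\[
(\rho-\epsilon_{j+1})m\ge\epsilon_{j+1}(q-\tfrac12).
\]
Since $\rho\ge q$, this is clear if $q\le\frac12$ or $m\ge\epsilon_j$. Otherwise it follows from Lemma~\ref{closure}(1):
\[
\epsilon_j(q-\tfrac12)\le c\le m(q+2\epsilon_j+\sigma)\le(1+4\sigma)\,m(q-\epsilon_j).\qedhere
\]
\end{proof}

\subsection{The two regimes}
Fix $u>0$, and evaluate functions at $u$ unless another argument is shown. Define
\[
\Lambda_v(\delta)=\log\frac{F_v(u)}{F_v(u-\delta)},\qquad y_v=\int_0^\infty e^{-\Lambda_v(z)}dz,\qquad k_v=-\frac{\rho_v'}{\rho_v}\quad(v\ne x_0).
\]
The function $\Lambda_v:[0,\infty)\to[0,\infty]$ is convex and vanishes at zero. Comparing it with a chord through the origin gives
\begin{equation}\label{chord}
\Lambda_v(\delta)\ge1\ \Longrightarrow\ y_v<2\delta,\qquad\qquad y_v\ge\frac{\delta}{1+\Lambda_v(\delta)}.
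\end{equation}
At an internal node, put $s_v=\sum_a\rho_{va}=q_v+\alpha$ and $D_v=1+\alpha J_v$. Then $F_v=W_vD_v$ and $\rho_v=s_v/D_v$. By Lemma~\ref{closure}(1), $D_v$ is nondecreasing, so
\[
\Gamma_v(\delta)=\log D_v(u)-\log D_v(u-\delta)\ge0\qquad\text{whenever }\Lambda_v(\delta)<\infty.
\]

\begin{lemma}\label{two}
At each internal node, $\log(1+\alpha y_v)\le\log D_v\le\alpha y_v$. Moreover, there is $\lambda_v\ge0$, determined by the data and $u$, such that:
\begin{enumerate}
\item[(1)] $\min\{k_v,\alpha H\}\ge e^{\lambda_v/5-1/H}\min\{c_v/s_v,\alpha H\}$;
\item[(2)] if $\sigma y_v\le1$, $\delta\ge y_v/4$ and $\Lambda_v(\delta)<\infty$, then $\log D_v\le\lambda_v+256\,\Gamma_v(\delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Monotonicity of $D_v$ gives $y_v\le J_v$, which is the first inequality.

For $t\in[0,\alpha]$ let $F_t(u)=\int_{(-\infty,u]}e^{-tz}dG_v(z)$. This function is regular by Lemma~\ref{closure}. Define $\rho_t,y_t,k_t$ from $F_t$ as above. They equal $\rho_v,y_v,k_v$ at $t=\alpha$, and $k_0=c_v/s_v$. Differentiating under the integral gives
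\begin{equation}\label{flow}
\partial_t\log\rho_t=-y_t,\qquad \log D_v=\int_0^\alpha y_t\,dt,\qquad \partial_tk_t=y_t'=1-\rho_ty_t\in[0,1].
\end{equation}
Also $\partial_ty_t$ is a variance, so $y_t\le y_v$ and $\log D_v\le\alpha y_v$. Set
\[
\lambda_v=\int_0^\alpha y_t\,\mathbf 1\{\rho_ty_t\ge\tfrac12,\ \sigma y_t\le1\}\,dt.
\]
We now drop the subscript $t$.

(1) Suppose the indicator is one, and let $m=1/y-\rho$. Then $m\le\rho$ and $\sigma\le2\rho$. Lemma~\ref{closure}(1), applied to $W=F_t$, gives $\rho k\le5m\rho$. Hence $\partial_tk=my\ge ky/5$, and also $y/5\le1/k$. We may assume $k_0>0$. Then $\log\min\{k_t,\alpha H\}$ is nondecreasing in $t$, and its derivative is at least $y/5-1/(\alpha H)$ at almost every $t$ where the indicator is one. Integrate over $[0,\alpha]$.

(2) By (\ref{flow}), it suffices to show that $y(u)-y(u-\delta)\ge y/256$ whenever $\rho y<\frac12$. The point $u-y/2$ is interior to the support, since $y\le u$ when the support is $[0,\infty)$. As $0\le y'\le1$,
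\[
\rho(u-y/2)\le1/y(u-y/2)\le2/y.
\]
For $0\le z\le y/4\le z'\le y/2$, regularity and $\sigma y\le1$ give $-\rho'(u-z)\le-2\rho'(u-z')$. Averaging over $z'$ yields $-\rho'(u-z)\le16/y^2$. For $z\le y/64$ we thus have $\rho(u-z)\le3/(4y)$, so $y'(u-z)\ge\frac14$. Integrate over these $z$.
\end{proof}

\section{Proof of Lemma~\ref{key}}\label{appB}
Note that $M\ge8AH$. If $50\sigma\log M>1$, there are at most $A^H\le2^{1/\sigma}\le M^{35}$ possible exits, and those of mass below $M^{-36}$ have total mass at most $1/M$. So assume $50\sigma\log M\le1$.

If $x^*$ is unvisited then $u:=U^*>0$ almost surely. Throughout, we work on the event $\{U^*>0\}$ and restrict probabilities and expectations to it. Let $v_0,\dots,v_H$ be the optimal path, and abbreviate the subscript $v_h$ to $h$. Define
\[
X_h(\delta)=\alpha\delta-\sum_{a:\,v_ha\ne v_{h+1}}\Lambda_{v_ha}(\delta)\le\alpha\delta,\qquad X_I(\delta)=\sum_{h\in I}X_h(\delta).
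\]
Under the prior, the side gaps of $x^*$ are independent $\mathrm{Exp}(1)$ variables. Lemma~\ref{law}(3) and the tower property therefore give, for deterministic $z_h\ge0$,
\begin{equation}\label{mean}
\Eb\exp\sum_{h<H}X_h(z_h)\le1.
\end{equation}
Since $F_v=e^{-\alpha u}G_vD_v$, telescoping gives, for $i\le h$ with $\Lambda_i(\delta)<\infty$,
\begin{equation}\label{tel}
\Lambda_h(\delta)+\sum_{i\le l<h}\Gamma_l(\delta)=\Lambda_i(\delta)+X_{[i,h)}(\delta).
\end{equation}
All terms are then finite, because $F_v(z)>0$ implies the same for all descendants of $v$.

\subsection{A typical event}
Let $\delta_*=25\log M$, and let $H'\in[H,2H)$ be a power of two. Put
\[
\delta_j=\frac{2^j}{\alpha H'},\qquad b_j=\max\{1,H'/2^j\}.
\]
Let $L\le C\log M$ be the first index with $\delta_L\ge\delta_*$, and let $p$ be the posterior density of $U^*$ on $(0,\infty)$.

\begin{lemma}\label{typ}
Outside an event of probability $7/M$, the following hold.
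\begin{enumerate}
\item[(a)] $u\le2H+2\log M$ and $p(u)\ge M^{-3}$.
\item[(b)] $\sum_{v\in\side(x^*)}\rho_v\le M^2$, and $\int_0^\infty e^{X_h(z)-z}dz\le M^2$ for all $h<H$.
\item[(c)] $X_I(\delta_*)\le3\log M$ for every interval $I\subseteq[0,H)$.
\item[(d)] $Z_h:=\min\{k_h,\alpha H\}\exp\sum_{i<h}(\lambda_i/5-1/H)\le M^2$ for all $h\le H$.
\item[(e)] For all integers $0\le t_0\le\dots\le t_{L+1}\le H$ and intervals $I_j\subseteq[t_j,t_{j+1})$, with $n_j=(t_{j+1}-t_j)/b_j$,
\[
\sum_{j=0}^LX_{I_j}(\delta_j)\le C\log M+5\sum_{j=0}^L\log(1+n_j).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We show that each of the seven assertions fails with probability at most $1/M$.

(a) $U^*$ is the sum of the gaps along $x_0$, so $\Eb e^{U^*/2}\le2^H$ and Markov's inequality applies. The part of $(0,2H+2\log M]$ where $p<M^{-3}$ has posterior mass at most $1/M$.

(b) At a side node, $\rho_v$ is the limit as $\delta\downarrow0$ of the conditional probability of a gap below $\delta$, divided by $\delta$. By Fatou's lemma the sum has mean at most $\alpha H$. Each integral has mean at most one by (\ref{mean}). Apply Markov's inequality.

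(c) Apply (\ref{mean}) and a union bound over at most $H^2$ intervals.

(d) Condition on the data and $u$. By Lemma~\ref{law}(2), $\Eb[k_{h+1}\mid v_h]=c_h/s_h$. Jensen's inequality and Lemma~\ref{two}(1) show that $Z_h$ is a nonnegative supermartingale. Since $Z_0\le M$, the maximal inequality applies.

(e) Shrink $I_j$ to the largest half-open subinterval $I_j'$, possibly empty, with endpoints in $b_j\mathbb Z$. This removes nothing if $b_j=1$. Otherwise it removes fewer than $2b_j$ terms, each at most $\alpha\delta_j=1/b_j$. Hence $X_{I_j}(\delta_j)\le X_{I_j'}(\delta_j)+2$.

Encode the family by $z_j=\lfloor t_j/b_j\rfloor$, $N_j=\lceil n_j\rceil+1$ and $I_j'$. There are at most two choices of $z_0$. Given $z_j$ and $N_j$, both $t_j$ and $t_{j+1}$ lie in $[z_jb_j,(z_j+N_j)b_j)$. This leaves at most $(N_j+1)^2$ choices of $I_j'$ and at most $2N_j$ choices of $z_{j+1}$. Since $\sum_{N\ge1}(N+1)^{-2}<1$, the weights
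\[
\tfrac12\prod_{j=0}^L\tfrac12(N_j+1)^{-5}
\]
sum to at most one over all codes. For each code the intervals $I_j'$ are disjoint, so (\ref{mean}) applies. Except with probability $1/M$, every code therefore satisfies $\sum_jX_{I_j'}(\delta_j)\le\log(M/\text{weight})$. This implies (e), as $L\le C\log M$.
\end{proof}

\subsection{The mass of the exit}
Assume (a)--(e) and that $x^*$ is unvisited. Write $w^*=v_{d+1}$, so that $\rho_{d+1}=1$ and $\Lambda_{d+1}(\delta)=\delta$. By (\ref{tel}) and (c), every $h\le d$ has $\Lambda_h(\delta_*)\ge\delta_*-3\log M\ge1$. Thus (\ref{chord}) gives
\begin{equation}\label{ysmall}
y_h<2\delta_*\le1/\sigma\qquad(h\le d).
\end{equation}

{\bf Step I: The last visited node.} We have $W_d(u-z)/W_d(u)=e^{X_d(z)-z}$. By (b), $J_d\le M^2$ and $D_d\le M^3$. From (\ref{rho}),
\[
k_d=\frac{c_d}{q_d+\alpha}+\frac{\alpha(1-q_dJ_d)}{D_d},
\]
and both terms are nonnegative. We claim that $k_d\ge M^{-C}$.

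If $q_d\ge\frac34$, the first term is at least $M^{-C}$ by Lemma~\ref{curv}, (a) and $\sigma\ge1/M$. If $q_d\le0$, the second term is at least $M^{-3}$. If $0<q_d<\frac34$, write $e^{X_d(z)-z}=e^{-q_dz-\Psi(z)}$. By log-concavity, $\Psi$ is nonnegative and nondecreasing. By (c), $\Psi(\delta_*)\ge\delta_*/4-3\log M\ge1$. Hence
\[
1-q_dJ_d=\int_0^\infty q_de^{-q_dz}\bigl(1-e^{-\Psi(z)}\bigr)dz\ge\tfrac12e^{-\delta_*}=\tfrac12M^{-25}.
\]
This proves the claim, and (d) now gives
\begin{equation}\label{lam}
\sum_{h<d}\lambda_h\le C\log M.
\end{equation}

{\bf Step II: The remaining ancestors.} Let $\bar y_h=\max_{i\le h}y_i$. By Lemma~\ref{two}, the indices with $\bar y_h<2\delta_0$ contribute at most $2$ to $\sum_{h<d}\log D_h$. By (\ref{ysmall}), the others form consecutive, possibly empty, blocks
\[
B_j=\{h<d:\ 2\delta_j\le\bar y_h<4\delta_j\}=[t_j,t_{j+1}),\qquad0\le j\le L.
\]
Let $E_j=\sum_{h\in B_j}\log D_h$. Let $X_j^*\ge0$ be the maximum of $X_I(\delta_j)$ over intervals $I\subseteq B_j$, including the empty one.

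At the first index of a nonempty block, $y_{t_j}\ge2\delta_j$, so $\Lambda_{t_j}(\delta_j)<1$ by (\ref{chord}). Thus (\ref{tel}) yields
\[
\sum_{h\in B_j}\Gamma_h(\delta_j)\le1+X_j^*,\qquad\Lambda_h(\delta_j)\le1+X_j^*\quad(h\in B_j).
\]
The first bound, together with Lemma~\ref{two}(2), (\ref{ysmall}) and (\ref{lam}), gives
\begin{equation}\label{EX}
\sum_jE_j\le C\log M+256\sum_jX_j^*.
\end{equation}
The second bound and (\ref{chord}) give $y_h\ge\delta_j/(2+X_j^*)$ on $B_j$. Since $\alpha\delta_j\ge1/b_j$,
\[
\log D_h\ge\log(1+\alpha y_h)\ge\frac1{2b_j(2+X_j^*)}.
\]
Summing over $B_j$ shows that $1+n_j\le4(1+X_j^*)(1+E_j)$. Therefore (e) gives
\[
\sum_jX_j^*\le C\log M+5\sum_j\bigl(\log(1+X_j^*)+\log(1+E_j)\bigr)\le C\log M+\frac1{600}\sum_j(X_j^*+E_j).
\]
The last step uses $5\log(1+z)\le z/600+C$ and $L\le C\log M$. Combined with (\ref{EX}), this shows that $\sum_jX_j^*$ and $\sum_jE_j$ are at most $C\log M$. Including $D_d\le M^3$, we obtain $\prod_{h\le d}D_h\le M^C$.

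{\bf Step III: Removing the conditioning on $U^*$.} Since $\rho_h\le s_h$, (b) gives $\rho_0\le1+M^2$. By Lemma~\ref{law}(2), the posterior mass of $w^*$ given $U^*=u$ is
\[
\prod_{h\le d}\frac{\rho_{h+1}}{s_h}=\frac1{\rho_0}\prod_{h\le d}\frac1{D_h}\ge M^{-C}.
\]
By (a), the joint density in Lemma~\ref{law}(1) is at least $M^{-C}$ at $(u,w^*)$. Because $w^*$ is unvisited, this density equals $e^{-\alpha(d+1)u}$ times a nondecreasing function of $u$. Integrating it over $[u,\infty)$ gives $\mu(w^*)\ge M^{-C}/(\alpha H)\ge M^{-C_0}$. \qed

\section{Proof of Theorem~\ref{main}}\label{appC}
For $i\ge1$ let $x_i$ be the leaf sampled in round $i^2$. For $i\ge0$ let $\mu_i$ be the posterior after $i$ comparisons with the reference, let $\mathcal U_i$ be the event that $x^*$ is still unvisited, and let $w_i^*$ be the exit on that event.

{\bf Step I: Advancing along the optimal path.} Given $f^*$ and the data, $x_{i+1}$ passes through $w_i^*$ with probability $\mu_i(w_i^*)$. Each such passage visits a new node of the optimal path, so $\sum_i\Eb[\mu_i(w_i^*);\mathcal U_i]\le H$. By Lemma~\ref{key},
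\begin{equation}\label{miss}
\sum_{i<n}\Pb(\mathcal U_i)\le HM^{C_0}+\frac{7n}M\le\frac{8n}M\qquad\text{if }M\ge8A/\sigma\text{ and }n\ge M^{C_0+2}.
\end{equation}
The events $\mathcal U_i$ decrease, so $\Pb(\mathcal U_n)\le8/M$. Taking $M=8A/(\sigma\delta)$ proves part (1), since $n$ comparisons take $n^2$ rounds.

{\bf Step II: Counting distinct trajectories.} Put $M=n^{1/(C_0+2)}$, and assume for now that $M\ge8A/\sigma$. Given the data, $x_{i+1}$ and $x^*$ have the same law. By (\ref{miss}), the number $K$ of distinct leaves among $x_1,\dots,x_n$ satisfies $\Eb K\le1+8n/M$.

We now follow~\cite{RVR}. Let $\phi_x=\Phi(\sigma U_x)$. For a leaf compared $N\ge1$ times among the first $i$ comparisons, let $\hat\phi_x$ be its empirical win rate and set
\[
Q_i(x)=\min\bigl\{1,\ \hat\phi_x+\sqrt{2\log(2n)/N}\bigr\}.
\]
Set $Q_i(x)=1$ if $N=0$. Enumerate the leaves in order of first comparison, and apply Hoeffding's inequality to the at most $n^2$ pairs of a leaf and a count. With probability at least $1-1/n$, every empirical win rate is within its confidence radius of the truth. Since $\Eb Q_i(x^*)=\Eb Q_i(x_{i+1})$, summing the radii gives
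\[
\sum_{i<n}\Eb[\phi_{x^*}-\phi_{x_{i+1}}]\le2+C\,\Eb\sqrt{Kn\log(2n)}\le CnM^{-1/3}.
\]

{\bf Step III: Returning to values.} Let $\Delta_i=\Eb[r(x^*)-r(x_{i+1})]$. On $\{R\le b\}$ every $\sigma U_x$ lies in $[-b,b]$, where $\Phi'\ge e^{-b}/4$. By (\ref{range}), $\Eb[R;R>b]\le Ce^{-b/4}$. Taking $b=\frac16\log M$ gives
\[
\sum_{i<n}\Delta_i\le CnM^{-1/24}.
\]
If $M<8A/\sigma$, the bound $\Delta_i\le\Eb R\le8$ gives the same inequality with an extra factor $A/\sigma$.

The $2i+1$ rounds in $(i^2,(i+1)^2]$ sample from $\mu_i$, and each use of $x_0$ costs at most $\sigma H\le1$ in expectation. With $n=\lceil\sqrt T\rceil$,
\[
\mathrm{Regret}(T)\le n+4n\sum_{i<n}\Delta_i\le C(A/\sigma)\,T^{1-\gamma},\qquad\gamma=\frac1{48(C_0+2)}.
\]
This proves part (2). \qed

\section{Proof of Theorem~\ref{lower}}
Let $\beta>0$ minimize $\beta^{-1}\log(A/(1+\beta))$, and put $\zeta_{v,a}=\beta(\xi_{v,a}-1/(1+\beta))$. The first-order condition gives $A\,\Eb e^{-\zeta}=1$ and $\Eb[\zeta e^{-\zeta}]=0$. Let $S_v$ be the sum of the $\zeta$'s on the path to $v$, so that $r(x^*)-r(x)=\sigma(S_x-S_{x^*})/\beta$.

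For a branching random walk with this normalization and with $\Eb e^{\epsilon\zeta},\Eb e^{-(1+\epsilon)\zeta}<\infty$ for some $\epsilon>0$, the minimum at depth $H$ divided by $\log H$ tends to $3/2$ in probability~\cite{HS}. These conditions hold here, so $S_{x^*}\le2\log H$ with probability $1-o(1)$.

Let $\tilde S$ be the centered random walk whose step law is that of $\zeta$ weighted by $Ae^{-\zeta}$. The expected number of nodes at depth $h$ whose partial sums lie in a set $\mathcal B$ equals $\Eb[e^{\tilde S_h};(\tilde S_1,\dots,\tilde S_h)\in\mathcal B]$.

Call $v$ \emph{steep} if some descendant $w$ has $S_w-S_v<-b$. Counting first passages below $-b$ shows that a given node is steep with probability at most $e^{-b}$. When the learner first reaches a node, the rewards below it are independent of the past. So it reaches a steep node within $T$ rounds with probability at most $2T(H+1)e^{-b}$.

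A path with no steep node and $S_x\le b$ has all its partial sums in $[-b,2b]$. By the central limit theorem on blocks of length proportional to $b^2$, the walk $\tilde S$ stays in this interval for $H$ steps with probability at most $2e^{-c_1H/b^2}$ for $b\ge1$. Here $c_1>0$ depends only on $A$. With $b=(c_1H/2)^{1/3}$, the expected number of such paths is at most $2e^{-b}$.

For $T\le e^{b/2}$, with probability $1-o(1)$ every trajectory played therefore has $S_x>b$, and hence suboptimality at least $\sigma(b-2\log H)/\beta$. \qed

\begin{thebibliography}{99}\small
\bibitem{ABM} L.~Addario-Berry and P.~Maillard. The algorithmic hardness threshold for continuous random energy models. \emph{Mathematical Statistics and Learning}, 2020.
\bibitem{Bach} F.~Bach. Self-concordant analysis for logistic regression. \emph{Electronic Journal of Statistics}, 2010.
\bibitem{CJRX} F.~Chen, Z.~Jia, A.~Rakhlin, and T.~Xie. Outcome-based online reinforcement learning: Algorithms and fundamental limits. arXiv:2505.20268, 2025.
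\bibitem{DMZZ} C.~Dann, M.~Mohri, T.~Zhang, and J.~Zimmert. A provably efficient model-free posterior sampling method for episodic reinforcement learning. In \emph{NeurIPS}, 2021.
\bibitem{EMN} R.~Ellis, J.~Monroe, and C.~Newman. The GHS and other correlation inequalities for a class of even ferromagnets. \emph{Communications in Mathematical Physics}, 1976.
\bibitem{FZ} M.~Fang and O.~Zeitouni. Consistent minimal displacement of branching random walks. \emph{Electronic Communications in Probability}, 2010.
\bibitem{FF} S.~Feng and J.~Fu. Thompson sampling in online RLHF with general function approximation. arXiv:2505.23927, 2025.
\bibitem{FB} T.~Furtak and M.~Buro. Minimum proof graphs and fastest-cut-first search heuristics. In \emph{IJCAI}, 2009.
\bibitem{HSG} P.~Hennig, D.~Stern, and T.~Graepel. Coherent inference on optimal play in game trees. In \emph{AISTATS}, 2010.
\bibitem{HS} Y.~Hu and Z.~Shi. Minimal position and critical martingale convergence in branching random walks, and directed polymers on disordered trees. \emph{Annals of Probability}, 2009.
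\bibitem{KP} R.~Karp and J.~Pearl. Searching for an optimal path in a tree with random costs. \emph{Artificial Intelligence}, 1983.
\bibitem{Nov} E.~Novoseller, Y.~Wei, Y.~Sui, Y.~Yue, and J.~Burdick. Dueling posterior sampling for preference-based reinforcement learning. In \emph{UAI}, 2020.
\bibitem{ORV} I.~Osband, D.~Russo, and B.~Van Roy. (More) efficient reinforcement learning via posterior sampling. In \emph{NeurIPS}, 2013.
\bibitem{PVZ} N.~Pavlovic, S.~Vakili, and Q.~Zhao. Learning kernel-based MDPs from episodic preferential feedback. arXiv:2605.23650, 2026.
\bibitem{Pem} R.~Pemantle. Search cost for a nearly optimal path in a binary tree. \emph{Annals of Applied Probability}, 2009.
\bibitem{RVR} D.~Russo and B.~Van Roy. Learning to optimize via posterior sampling. \emph{Mathematics of Operations Research}, 2014.
\bibitem{Sam} M.~Sampford. Some inequalities on Mill's ratio and related functions. \emph{Annals of Mathematical Statistics}, 1953.
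\bibitem{WS} R.~Wu and W.~Sun. Making RL with preference-based feedback efficient via randomization. In \emph{ICLR}, 2024.
\end{thebibliography}
\end{document}
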